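\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dv}{\operatorname{div}}

\title{High-degree spectral analysis of staggered DG Schur complements:
an exact exponential rate and a quadratic stability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study staggered Discontinuous Galerkin approximations of the Stokes system,
in any dimension, when the polynomial degrees grow. The problem is either steady
or discretized with a time step no shorter than the viscous time of a cell.
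On uniform Cartesian grids, with equal degree $p$ and a penalty on the pressure
jumps, the inf-sup constant is $\rho^{-p+o(p)}$ as $p$ and the number of cells in
each direction tend to infinity. Here $\rho=2.1796\ldots$ is determined by
complete elliptic integrals. A positive fraction of the eigenvalues of the Schur
complement is exponentially small, and the discrete pressure diverges for generic
smooth data.

On shape-regular simplicial meshes, with pressure degree $p$, velocity degree
$k\ge p$ and jump penalties of fixed order, the inf-sup constant is at most
$\exp(-cp^2/k)$ once $p^2/k$ is large. It is at least $\exp(-C(1+p^2/k))$ if the
dual cells are convex and $k\ge C_0p$. Both bounds extend to degrees that vary
from cell to cell. With convex dual cells, the method is therefore uniformly
stable as $p\to\infty$ if and only if $p^2/k$ stays bounded.
\end{abstract}

\noindent\textbf{MSC (2020)} 65N30, 65N12, 65F08, 15B05, 31A15

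\noindent\textbf{Keywords} Staggered Discontinuous Galerkin, Schur complement,
variable degree, inf-sup constant, block Toeplitz symbol, equilibrium measure

\section{Introduction}

Placing velocity and pressure on different grids is a classical way of
stabilizing a discretization of incompressible flow. Discontinuous Galerkin (DG)
versions of arbitrary order were developed by Tavelli and Dumbser on unstructured
meshes \cite{TD14,TD16} and by Fambri and Dumbser on Cartesian grids \cite{FD}.
Their matrices have been analyzed by block Toeplitz and Generalized Locally
Toeplitz (GLT) techniques in \cite{DFF} and, for pipe flow, by Mazza, Semplice,
Serra-Capizzano and Travaglia \cite{MSST}; see also \cite{BGMS}. In these analyses
the degree is fixed, so the symbol is a matrix of fixed size. The authors of
\cite{MSST} single out variable degrees, in two and three dimensions, as the main
difficulty left open.

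When both unknowns live on one mesh, the usual tensor-product pairs lose at most
a power of the degree in their inf-sup constant \cite{SS,SST}. For conforming
methods, Bernardi, Costabel, Dauge and Girault \cite{BCDG} proved that the discrete
constant tends to the continuous one if the velocity degree $k$ and the pressure
degree $p$ satisfy $k/p^2\to\infty$. This sufficient condition is the closest
earlier result that we know.

In this work we show that on staggered grids the loss is exponential, and we
determine its size. The mechanism is simple. On a cell of width $h$, polynomials
of degree $p$ resolve the length $h/p^2$ next to the boundary, but only $h/p$ in
the middle. Staggering puts the boundary of a pressure cell in the middle of a
velocity cell.

Our first result concerns uniform Cartesian grids with $k=p$ and the pressure
penalty of \cite{MSST}. Let $\mathbf K$ and $\mathbf E$ be the complete elliptic
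integrals, and define
\begin{equation}\label{eq:rho}
\mathbf K(\kappa)=2\mathbf E(\kappa),\qquad \kappa=0.9089\ldots,\qquad
\rho=\frac{\kappa}{\sqrt{1-\kappa^2}}=2.1796\ldots
\end{equation}
The inf-sup constant $\beta$ satisfies $\beta^{1/p}\to1/\rho$ as $p$ and the
number of cells in each direction tend to infinity, with no relation between them
(Theorem \ref{th:cart}). No penalty whose rank is a vanishing fraction of the
matrix size improves this rate.

Our second result concerns shape-regular simplicial meshes with variable degrees.
Let $\tau$ be the largest local value of $p^2/k$. If the dual cells are convex and
locally $k\ge C_0p$, then $\log(1/\beta)$ is comparable to $\tau$ for large
$\tau$, and $\beta$ is bounded below for bounded $\tau$ (Theorem \ref{th:simp}).
The instability half needs only $k\ge p$. Both results assume the time step
condition \eqref{eq:step} below. They do not concern the staggered DG methods of
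Chung and Engquist \cite{CE}, whose spaces are built on a common submesh.

The rate \eqref{eq:rho} comes from an equilibrium problem for the zeros of a
pressure that is almost invisible to the velocity. Passing from orthogonality to
such a problem is the method of Gonchar and Rakhmanov for Angelesco systems
\cite{GR81}. The modulus $\kappa$ is also the one that appears in their solution
of the ``1/9'' problem \cite{GR89}. The quantity $\exp(p^2/k)$ has a counterpart
in approximation from equispaced samples \cite{CR,PTK}.

In \S\ref{sec:discr} we describe the schemes. In \S\ref{sec:prelim} we recall some
classical facts and develop the new tools, which are applied to the symbol and to
the Schur complement in \S\ref{sec:spectr}. Consequences for solvers are drawn in
\S\ref{sec:solvers}.

\section{Discretization}\label{sec:discr}

Let $\Omega\subset\R^d$, $d\ge1$, be a connected Lipschitz polytope. With explicit
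convection, a time step for the Navier--Stokes equations requires the solution of
\[
\sigma u-\Delta u+\nabla q=f,\qquad \dv u=0\quad\text{in }\Omega,
\qquad u=0\quad\text{on }\partial\Omega .
\]
Here $1/\sigma$ is the kinematic viscosity times the time step, and $\sigma=0$ is
the steady case. The pressure space $Q$ consists of discontinuous piecewise
polynomials on primal cells $K$. Each component of a velocity $v\in V$ is a
discontinuous piecewise polynomial on dual cells $R$, of diameter $h_R$.
We consider two arrangements.

\paragraph{Cartesian grids.}
The box $\Omega=\prod_j(0,n_jh)$ is divided into cubes of side $h$. The dual cells
for $v_j$ are obtained by shifting the infinite grid by $h/2$ in direction $j$ and
intersecting with $\Omega$, so there are half cells at the walls. All unknowns
have degree at most $p$ in each variable, and we put $k_R=p$. This is the
arrangement of \cite{FD,DFF} and, for $d=1$, the longitudinal arrangement of
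\cite{MSST}.

\paragraph{Simplicial meshes.}
The primal mesh is conforming and shape-regular, with at least two simplices.
Each simplex is split into $d+1$ subsimplices at its barycenter. The dual cell of
a facet is the union of the one or two subsimplices adjacent to it, as in
\cite{TD14,TD16}. The pressure has total degree at most $p_K\ge1$ on $K$, and the
velocity has total degree at most $k_R$ on $R$, in physical coordinates. We assume
that $k_R\ge p_K$ when $R$ overlaps $K$, and that the ratios $k_R/k_{R'}$ are
bounded for dual cells overlapping the same simplex.

\paragraph{Forms and matrices.}
We write $\|\cdot\|_X$ for the norm of $L^2(X)$ and omit $X$ when it is clear.
The gradient form is
\[
b(v,q)=\sum_K\int_K v\cdot\nabla q+\sum_F\int_F[q]\,v\cdot n_F ,
\]
where $F$ runs over the interior primal facets and $[q]$ is the jump in the
direction $n_F$. Integration by parts, with the divergence taken cell by cell,
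gives
\begin{equation}\label{eq:ibp}
b(v,q)=-\int_\Omega q\dv v+\sum_j\sum_R\int_{\partial R}q\,v_j\,(n_R)_j .
\end{equation}
The pressure is single-valued on the facets that contribute to the last sum, so
that sum involves only the jumps of $v$. On $\partial\Omega$ the jump means the
trace. Put
\[
\|v\|_V^2=\sum_j\sum_R\Big(\sigma\|v_j\|_R^2+\|\nabla v_j\|_R^2
+\frac{k_R^2}{h_R}\|[v_j]\|_{\partial R}^2\Big).
\]
The coefficient matrix is
$\left[\begin{smallmatrix}N&G\\G^T&-E\end{smallmatrix}\right]$. Here $G$
represents $b$, and $N$ represents the mass term plus the symmetric interior
penalty form. The penalty parameter is taken so that the quadratic form of $N$ is
uniformly equivalent to $\|\cdot\|_V^2$. The pressure penalty $E$ is a nonnegative
quadratic form vanishing on constants. The choice made in \cite{MSST} is
\[
J(q)=\sum_F h_F\|[q]\|_F^2,
\]
where $h_F$ is the local mesh size. Up to constant factors, which affect only the
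constants in our statements, the Schur complement $G^TN^{-1}G+E$ is the form
\[
S(q)=S_0(q)+E(q),\qquad S_0(q)=\sup_{v\in V\setminus\{0\}}\frac{b(v,q)^2}{\|v\|_V^2}.
\]
We compare it with the Schur complement of the continuous problem:
\[
\|q\|_*=\sup_{w\in H_0^1(\Omega)^d\setminus\{0\}}\frac{\int_\Omega q\dv w}{\|w\|_V},
\qquad
\beta^2=\min_{q\in Q\text{ nonconstant}}\frac{S(q)}{\|q\|_*^2}.
\]
For $\sigma=0$ and fixed $\Omega$, the norm $\|\cdot\|_*$ is equivalent to the
$L^2$ norm modulo constants, so $\beta$ is equivalent to the usual stabilized
inf-sup constant. In general this normalization removes the effect of an elongated
geometry, for which we refer to \cite{SKKM,XXG}.

Throughout the paper we assume
\begin{equation}\label{eq:step}
\sigma h_R^2\le1\quad\text{for all }R.
\end{equation}
This holds on fine grids when the time step is proportional to the mesh size, as
in \cite{MSST}. Unless otherwise stated, $c,C>0$ depend only on $d$, the shape
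regularity and the bound on $k_R/k_{R'}$.

Formula \eqref{eq:ibp} and the polynomial trace inequality give
\begin{equation}\label{eq:bounded}
S_0(q)\le C\|q\|^2 .
\end{equation}
Clearly $\|q\|_*\le C\|q\|$. Conversely, solving $\dv w=q$ in $H^1_0(K)^d$ on each
cell gives
\begin{equation}\label{eq:cellmean}
\|q\|\le C\|q\|_*\quad\text{if $q$ has zero mean on every primal cell.}
\end{equation}

\section{Preliminaries}\label{sec:prelim}

Subsections \ref{sub:poly} and \ref{sub:pot} collect classical material.
In Subsection \ref{sub:new} we solve the equilibrium problem of two staggered
grids and show that it governs the pressures that are orthogonal to almost all
velocities.

\subsection{Polynomial inequalities}\label{sub:poly}

Let $\PP_k$ denote the polynomials of degree at most $k$. We freely use the
Markov, Nikolskii and trace inequalities, each of which loses a fixed power of the
degree. The Bernstein--Walsh inequality states that
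$|P(z)|\le e^{k\gamma_I(z)}\max_I|P|$ for univariate $P\in\PP_k$. Here $I$ is a
compact interval, and its Green function $\gamma_I$ is continuous and
$O(\operatorname{dist}(z,I)^{1/2})$. Expansion in Legendre polynomials gives
\begin{equation}\label{eq:leg}
\int_{-1}^1(1-t^2)^j|P^{(j)}|^2\,dt\le(k+1)^{2j}\int_{-1}^1|P|^2\,dt .
\end{equation}
We also need a Remez inequality with no algebraic factor.

\begin{lemma}\label{lem:remez}
Let $T\subset\R^d$ be a convex body, and let $rT$ be its dilation about one of its
points. For $q\in\PP_p$ and $s\ge0$,
\[
\|q\|_{(1+s)T}\le e^{(2p+d)\sqrt s}\|q\|_T .
\]
\end{lemma}
\begin{proof}
The function $r\mapsto\int_{rT}|q|^2$ is a polynomial of degree at most $2p+d$,
nonnegative and nondecreasing for $r\ge0$. Apply the Bernstein--Walsh inequality
with $\gamma_{[0,1]}(1+s)\le2\sqrt s$.
\end{proof}

\subsection{Logarithmic potentials}\label{sub:pot}

For a compactly supported measure $\mu$ put $g_\mu(z)=\int\log|z-x|\,d\mu(x)$.
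We use the following facts; see \cite[\S3.2]{Ho} and \cite[Chapter I]{ST}.

\begin{itemize}
\item[\textbf{P1}] Let $u_p$ be subharmonic on $\C$, locally uniformly bounded
above, and not tending to $-\infty$ locally uniformly. Then a subsequence converges
in $L^1_{\rm loc}$ to a subharmonic $u$. Under such convergence the Riesz measures
converge vaguely, and
$\limsup_p\sup_X(u_p-\varphi)\le\sup_X(u-\varphi)$ for compact $X$ and continuous
$\varphi$.
\item[\textbf{P2}] Let $P_p$ be monic with zeros in a fixed compact set. If the
zero counting measures, divided by $p$, tend weakly to $\mu$, then
$p^{-1}\log|P_p|\to g_\mu$ in $L^1_{\rm loc}$.
\item[\textbf{P3}] If $\deg P_p=O(p)$ and $p^{-1}\log|P_p|$ tends in
$L^1_{\rm loc}$ to a subharmonic $u$, then both $p^{-1}\log\max_I|P_p|$ and
$p^{-1}\log\int_I|P_p|$ tend to $\max_Iu$, for every nondegenerate compact
interval $I$.
\item[\textbf{P4}] For compactly supported probability measures of finite energy,
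$\int g_{\mu-\nu}\,d(\mu-\nu)\le0$, with equality only if $\mu=\nu$.
\end{itemize}
In \textbf{P3} the upper bound is \textbf{P1}. The lower bound follows by passing
to the limit in the Bernstein--Walsh inequality, and Nikolskii's inequality
compares the two norms.

\subsection{Some new tools}\label{sub:new}

Take $[-1,1]$ as a primal cell and $[0,2]$ as a dual cell. For $x\in[-1,1]$ put
$x^*=x$ if $x\ge0$ and $x^*=x+2$ otherwise. Let $\mu^*$ be the image of a measure
$\mu$ under this map.

\begin{proposition}\label{prop:eq}
There is an even probability measure $\nu$ on $[-1,1]$, without atoms, such that
$\nu^*$ is the translate of $\nu$ by $1$. Its potential $g=g_\nu$ is continuous,
is increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:equil}
g(x)+g(x-1)=g(0)+g(1)\quad(0\le x\le1),\qquad g(1)-g(0)=\log\rho .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.}
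The map $w=(z-\frac12)^2$ is injective on the open first quadrant. Its image,
together with the slit $[0,\frac14)$, is a simply connected domain $\mathcal D$
bounded by the ray $[\frac14,\infty)$ and the half parabola
$\{\frac14-y^2-\ii y:y\ge0\}$. Let $t$ map $\mathcal D$ conformally onto the upper
half plane, with
\[
t(\tfrac14)=0,\qquad t(\infty)=\infty,\qquad t(0)=a=e^{\ii\phi},\quad0<\phi<\pi .
\]
The ray goes to $t>0$ and the half parabola to $t<0$. Near $w=\frac14$, the branch
$z=\frac12+\sqrt w$ maps $\mathcal D$ onto the sector $0<\arg(z-1)<3\pi/2$.
By reflection, $(z-1)^{2/3}$ is a holomorphic function of $t$ with a simple zero
at $t=0$.

For $c_0>0$, put $H(z)=c_0\,t((z-\frac12)^2)^{-1/2}$. This function maps the first
quadrant injectively into the open fourth quadrant. It is positive on $(1,\infty)$
and imaginary on the imaginary axis. By reflection it extends to an odd injective
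holomorphic function on $\C\setminus[-1,1]$, which vanishes at infinity and maps
the upper half plane into the lower one. Choose $c_0$ so that $H(z)\sim1/z$.
Nevanlinna's representation gives $H(z)=\int(z-x)^{-1}d\nu(x)$ for an even
probability measure $\nu$ on $[-1,1]$.

Near $z_0\in\{0,\pm1\}$ we have $H(z)=O(|z-z_0|^{-1/3})$. Hence $\nu$ has the
square integrable density $-\pi^{-1}\operatorname{Im}H(x+\ii0)$, and $g$ is
continuous. For $x>0$, $x\ne1$, we have $g'(x)=\operatorname{Re}H(x+\ii0)>0$.
By construction,
\[
H(x+\ii0)=H(1-x+\ii0)\qquad(0<x<1).
\]
The imaginary part of this identity and evenness give the assertion on $\nu^*$.
The real part shows that $g(x)+g(1-x)$ is constant, which is the first identity in
\eqref{eq:equil}.

\emph{The constant.}
As a function of $t$, the quantity $(dz/dt)^2=w'(t)^2/(4w(t))$ is meromorphic in
the upper half plane, and its only pole is a simple one at $a$. It is real for
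real $t\ne0$, since $z$ then moves horizontally or vertically. It is $O(t)$ at $0$
and asymptotic to $1/(4c_0^2t)$ at infinity. By reflection it is rational, and so
\[
dz=\pm\frac{\sqrt t\,dt}{2c_0\sqrt{(t-a)(t-\bar a)}},\qquad
H\,dz=\pm\frac{dt}{2\sqrt{(t-a)(t-\bar a)}} .
\]
The segment $\frac12\le z\le1$ corresponds to an arc from $a$ to $0$. The double
cover of the half plane branched at $a$ is simply connected, so up to sign we may
integrate both forms along any other arc with these endpoints.

Follow $[0,1]$ and then the unit circle $t=e^{\ii\vartheta}$, on which
$(t-a)(t-\bar a)=2t(\cos\vartheta-\cos\phi)$. Since $\int dz=\pm\frac12$ is real,
\[
0=\int_0^\phi\frac{\cos\vartheta\,d\vartheta}{\sqrt{2(\cos\vartheta-\cos\phi)}}
=2\mathbf E\big(\sin\tfrac\phi2\big)-\mathbf K\big(\sin\tfrac\phi2\big).
\]
The function $2\mathbf E-\mathbf K$ is strictly decreasing, so
$\sin\frac\phi2=\kappa$. A primitive of $H\,dz$ is
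$\pm\frac12\log\big(t-\cos\phi+\sqrt{(t-a)(t-\bar a)}\big)$. Therefore
\[
g(1)-g(\tfrac12)=\tfrac12\Big|\log\frac{1-\cos\phi}{\sin\phi}\Big|
=\tfrac12\log\rho .
\]
Finally $g(0)+g(1)=2g(\frac12)$, which gives the second identity.
\end{proof}

For a complex polynomial $f$ and $\theta\in\R$ define
\[
f_\theta(x)=f(x)\quad(0<x<1),\qquad
f_\theta(x)=e^{\ii\theta}f(x-2)\quad(1<x<2).
\]
This is the restriction to the dual cell of the Fourier mode with frequency
$\theta$ and profile $f$. To count zeros we pass to the real polynomials
\[
f^\alpha(z)=\tfrac12\big(e^{\ii\alpha}f(z)+e^{-\ii\alpha}\overline{f(\bar z)}\big).
\]
The function $F_\alpha=\operatorname{Re}(e^{\ii\alpha}f_\theta)$ equals
$f^\alpha(x)$ on $(0,1)$ and $f^{\alpha+\theta}(x-2)$ on $(1,2)$.

\begin{lemma}\label{lem:sign}
Let $f\neq0$ have degree $\ell$. For $\alpha$ in a subset of $[0,2\pi)$ of
relative measure at least $1/(\ell+1)$, the function $F_\alpha$ has at most $\ell$
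zeros in $(0,1)\cup(1,2)$. For such $\alpha$, let $W$ be the monic polynomial with
a simple zero at each sign change of $F_\alpha$ in $(0,2)$, and no other zeros.
Then $\deg W\le\ell+1$ and
\begin{equation}\label{eq:sign}
\Big|\int_0^2f_\theta W\Big|\ge\int_0^2|F_\alpha W|>0 .
\end{equation}
\end{lemma}
\begin{proof}
We have $f^\alpha\ne0$ except for finitely many $\alpha$. By rotation invariance,
the mean over $\alpha$ of the number of zeros of $F_\alpha$ equals the mean number
of zeros of $f^\alpha$ in $(-1,0)\cup(0,1)$, which is at most $\ell$. The number
is therefore $\ell+1$ or more on a set of relative measure at most
$\ell/(\ell+1)$. The point $1$ adds at most one sign change, and $F_\alpha W$ has
constant sign.
\end{proof}

\begin{theorem}\label{th:rigid}
Let $p\to\infty$ along a sequence, and let $m$, $\theta$, $\omega$, $f$ depend on
$p$. Assume that $m=o(p)$, that $\omega$ is monic of degree $m$ with zeros in
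$[0,3]$, and that $f\in\PP_p$ satisfies $\max_{[-1,1]}|f|=1$ and
\begin{equation}\label{eq:orth}
\int_0^2f_\theta\,\omega\,v=0\qquad\text{for all }v\in\PP_{p-m}.
\end{equation}
Then:
\begin{itemize}
\item[(i)] $|f(x)|\le\exp\big(p[g(x)-g(1)+o(1)]\big)$ uniformly on $[-1,1]$;
\item[(ii)] there is a polynomial $W\ne0$ with $\deg W\le\deg f+1$ and
$\big|\int_0^2f_\theta W\big|\ge\rho^{-p+o(p)}\max_{[0,2]}|W|$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of $\alpha$.}
Put $f^\sharp(z)=\max(|f(z)|,|f(\bar z)|)$ and
\[
X(\alpha)=\int_\C\log\frac{f^\sharp(z)}{|f^\alpha(z)|}\,e^{-|z|^2}\,dA(z)\ge0 .
\]
For fixed $z$, the ratio $|f^\alpha|/f^\sharp$ has the form
$\frac12|e^{\pm2\ii\alpha}+\xi|$ with $|\xi|\le1$. Hence
$\int X^2\,d\alpha\le C$. We can therefore choose $\alpha$ as in Lemma
\ref{lem:sign} with $X(\alpha)+X(\alpha+\theta)\le C\sqrt p$. Let $W$ be the
polynomial given by that lemma. It suffices to prove (i) and (ii) along some
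subsequence of any given subsequence.

The subharmonic functions $p^{-1}\log f^\sharp$ are bounded by $\gamma_{[-1,1]}$
and have maximum $0$ on $[-1,1]$. By \textbf{P1} we may assume that they tend to a
subharmonic $u\le\gamma_{[-1,1]}$ with $\max_{[-1,1]}u=0$. By the choice of
$\alpha$, both $p^{-1}\log|f^\alpha|$ and $p^{-1}\log|f^{\alpha+\theta}|$ tend to
the same $u$ in $L^1_{\rm loc}$.

By \eqref{eq:orth}, $F_\alpha\omega$ changes sign more than $p-m$ times. Thus
$p-2m\le\deg W\le p+1$, and we may assume that the zeros of $W$ have a limiting
probability distribution $\eta$ on $[0,2]$.

\emph{Step 2: the equilibrium condition.}
Put $\Phi(x)=u(x)+g_\eta(x)$ on $[0,1]$ and $\Phi(x)=u(x-2)+g_\eta(x)$ on $[1,2]$,
taking the larger value at $1$. This function is upper semicontinuous, with a
finite maximum $\Phi_0$. We claim that $\Phi=\Phi_0$ on the support of $\eta$.

Otherwise some point of the support has a closed interval $I$ as a relative
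neighborhood in $[0,2]$, with $\max_I\Phi<\Phi_0$. For large $p$, this interval
contains at least $2m+2$ zeros of $W$. Remove $2m+2$ of them to obtain a monic
$\widetilde W$. Then $\omega\widetilde W\in\PP_{p-m}$, so
$F_\alpha\omega^2\widetilde W$ has integral zero. It has constant sign outside
$I$, whence
\[
\int_{[0,2]\setminus I}|F_\alpha\omega^2\widetilde W|
\le\int_I|F_\alpha\omega^2\widetilde W| .
\]
Since $m=o(p)$, \textbf{P2} gives $p^{-1}\log|\omega^2\widetilde W|\to g_\eta$.
Applying \textbf{P3} on either side of $1$, we obtain $\Phi_0\le\max_I\Phi$.
This contradiction proves the claim.

\emph{Step 3: identification of the limit.}
By the claim, $\eta$ has no atoms. Write $\eta=\mu^*$, where $\mu$ is a
probability measure on $[-1,1]$. The zeros of $W$ other than $1$ come from zeros of
$f^\alpha$ in $(0,1)$ and of $f^{\alpha+\theta}$ in $(-1,0)$. Hence the Riesz
measure of $u$ dominates $\mu$. Its mass is at most $1$, because
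$u\le\gamma_{[-1,1]}$, so it equals $\mu$. By Liouville's theorem, $u-g_\mu$ is
constant.

Thus, for some finite $L$, we have $g_\mu(x)+g_{\mu^*}(x^*)\le L$ for $0<|x|<1$,
with equality $\mu$-almost everywhere. By Proposition \ref{prop:eq}, the same
expression for $\nu$ is identically $L_0=g(0)+g(1)$. For the symmetric form
\[
\mathcal E(\mu_1,\mu_2)=\int g_{\mu_1}\,d\mu_2+\int g_{\mu_1^*}\,d\mu_2^*
\]
we obtain $\mathcal E(\mu,\mu)=L$ and
$\mathcal E(\nu,\nu)=\mathcal E(\mu,\nu)=L_0\le L$. All energies are therefore
finite, and $\mathcal E(\mu-\nu,\mu-\nu)=L-L_0\ge0$. By \textbf{P4}, $\mu=\nu$.

It follows that $u=g-g(1)$ and $\Phi\equiv g(0)$. Now \textbf{P1} gives (i).
By \textbf{P3},
\[
\int_0^2|F_\alpha W|=e^{p(g(0)+o(1))},\qquad
\max_{[0,2]}|W|=e^{p(g(1)+o(1))}.
\]
Together with \eqref{eq:sign} and \eqref{eq:equil}, this gives (ii).
\end{proof}

\section{Spectral analysis}\label{sec:spectr}

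We begin with the symbol that couples two one-dimensional grids. We then treat the
Schur complement, first on Cartesian grids and then on simplicial meshes.

\subsection{Spectral study of the coupling symbol}

Let $\Pi$ be the orthogonal projection of $L^2(0,2)$ onto $\PP_p$. On a uniform
infinite grid, projection from the primal to the dual space is a block Toeplitz
operator. Its symbol, of size $p+1$, is
\[
\mathscr C_p(\theta):\PP_p\subset L^2(-1,1)\to\PP_p\subset L^2(0,2),
\qquad f\mapsto\Pi f_\theta .
\]
The symbol of the gradient is $f\mapsto\mathscr C_p(\theta)f'$ plus a rank-one
jump term.

\begin{theorem}\label{th:symbol}
Let $1<\rho_-<\rho<\rho_+$. There is $c=c(\rho_-)>0$ such that, for all
sufficiently large $p$ and all $\theta$:
\begin{itemize}
\item[(a)] $\|\mathscr C_p(\theta)f\|\ge\rho_+^{-p}\|f\|$ for every $f\in\PP_{p-1}$;
\item[(b)] $\|\mathscr C_p(\theta)f\|\le\rho_-^{-p}\|f\|$ on a subspace of $\PP_p$
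of dimension at least $cp$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\theta$ depend arbitrarily on $p$. Let $y_0,\dots,y_p$ be the Gauss nodes
of $[0,2]$, with Lagrange polynomials $L_i$, and put $a_i(f)=\int_0^2f_\theta L_i$.
Since $\|L_i\|^2\le2$,
\[
\int_0^2f_\theta v=\sum_ia_i(f)v(y_i)\quad(v\in\PP_p),\qquad
\sum_i|a_i(f)|\le\sqrt2\,(p+1)\|\Pi f_\theta\| .
\]
By Lemma \ref{lem:sign}, the map $f\mapsto(a_i(f))_i$ is injective on $\PP_{p-1}$.
Its image is thus a complex hyperplane of $\C^{p+1}$. The convex function
$\max_{[-1,1]}|f|$ attains its maximum over the compact convex set
$\{f\in\PP_{p-1}:\sum_i|a_i(f)|\le1\}$ at an extreme point $f$.

At most three of the numbers $a_i=a_i(f)$ are nonzero. Indeed, given four nonzero
ones, we could find real $t_i$ supported on their indices, not all zero, such that
$(t_ia_i)_i$ lies in the hyperplane and $\sum_it_i|a_i|=0$. These are only three
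real equations. Small perturbations in the directions $\pm(t_ia_i)_i$ would then
stay in the set.

Consequently \eqref{eq:orth} holds with $m=3$ and with $\omega$ vanishing at three
nodes. Theorem \ref{th:rigid}(ii) provides $W\in\PP_p$ with
\[
\rho^{-p+o(p)}\max_{[-1,1]}|f|\,\max_{[0,2]}|W|
\le\Big|\sum_ia_iW(y_i)\Big|\le\max_{[0,2]}|W| .
\]
Hence the maximum is at most $\rho^{p+o(p)}$, which proves (a).

(b) If the assertion fails, there are sequences $p\to\infty$, $\theta$ and
$1\le m=o(p)$ for which no subspace of dimension $m$ has the stated property.
Fix $0<\varepsilon<\frac12$ and put $y=2+2\varepsilon$, $\omega=(x-y)^m$.
The solutions $f\in\PP_p$ of \eqref{eq:orth} form a space of dimension at least
$m$. So one of them, normalized by $\max_{[-1,1]}|f|=1$, satisfies
$\|\Pi f_\theta\|>\rho_-^{-p}\|f\|$.

Choose monic polynomials $U$ of degree $p-m$ whose zeros lie in $[0,2]$ and have
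limiting distribution $\nu^*$. By Theorem \ref{th:rigid}(i), \textbf{P1},
\textbf{P2} and \eqref{eq:equil},
\[
|f_\theta U|\le e^{p(g(0)+o(1))}\quad\text{on }(0,2).
\]
Let $v\in\PP_p$ with $\|v\|=1$. On the circle $|z-y|=\varepsilon$ we have
\[
|v(z)|\le e^{Cp\sqrt\varepsilon+o(p)},\qquad
|U(z)|\ge U(2+\varepsilon)\ge e^{p(g(1)+o(1))}.
\]
Let $\Theta$ be the Taylor polynomial of degree $m-1$ of $v/U$ at $y$. By Cauchy's
estimates, on $[0,2]$,
\[
|\Theta|\le m(3/\varepsilon)^m e^{-pg(1)+Cp\sqrt\varepsilon+o(p)} .
\]
Since $v-U\Theta\in\omega\PP_{p-m}$ and $m=o(p)$, we conclude that
\[
\Big|\int_0^2f_\theta v\Big|=\Big|\int_0^2f_\theta U\Theta\Big|
\le\rho^{-p}e^{Cp\sqrt\varepsilon+o(p)} .
\]
As $\|f\|=e^{o(p)}$, this is a contradiction for small $\varepsilon$.
\end{proof}

\subsection{Spectral study of the Schur complement on Cartesian grids}

\begin{theorem}\label{th:cart}
Consider the Cartesian scheme under \eqref{eq:step}, and let
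$1<\rho_-<\rho<\rho_+$. There are $c,p_0,n_0>0$, depending only on $d$ and
$\rho_\pm$, such that the following holds for $p\ge p_0$.
\begin{itemize}
\item[(a)] If $E\ge J$, then $\beta\ge\rho_+^{-p}$ for all $n_1,\dots,n_d$.
\item[(b)] If $\min_jn_j\ge n_0$, there is a space $Y\subset Q$ of functions with
zero cell means such that $\dim Y\ge c\dim Q$ and
$S_0(q)\le\rho_-^{-2p}\|q\|_*^2$ on $Y$. Hence $\beta\le\rho_-^{-p}$ whenever
$\operatorname{rank}E<c\dim Q$.
\end{itemize}
In particular, for $E=J$,
\[
\beta^{1/p}\longrightarrow1/\rho\qquad
\text{as $p\to\infty$ and $\min_jn_j\to\infty$.}
\]
\end{theorem}

\begin{proof}
Rescale so that $h=2$. Since $\rho_\pm$ are arbitrary, we may lose constants and
powers of $p$. Let $\Pi_j$ be the one-dimensional projection onto the dual space,
acting in the variable $x_j$. On a periodic grid, the discrete Fourier transform
reduces the corresponding projection to a direct sum of matrices
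$\mathscr C_p(\theta)$.

(a) Let $f$ be piecewise of degree $p-1$ on the primal grid of $(0,2n_j)$. Extend
it to an even $4n_j$-periodic function and apply Theorem \ref{th:symbol}(a).
Splitting the dual cells centered at the walls into halves enlarges the dual
space. Hence $\|\Pi_jf\|\ge\rho_+^{-p}\|f\|$.

Given $q\in Q$, put $v_j=\Pi_j\partial_jq$, with derivatives taken cell by cell.
Then $v\in V$ and $\|\nabla q\|\le\rho_+^p\|v\|$. Inverse inequalities give
\[
b(v,q)\ge\|v\|^2-Cp\,J(q)^{1/2}\|v\|,\qquad \|v\|_V\le Cp^2\|v\| .
\]
Therefore $\|\nabla q\|\le Cp^2\rho_+^pS(q)^{1/2}$.

We finish with Verf\"urth's argument \cite{Ve}. For $w\in H_0^1(\Omega)^d$, let
$\bar w_j$ be the mean of $w_j$ on each dual cell. The Poincar\'e and trace
inequalities give $\|\bar w\|_V\le Cp\|w\|_V$ and
\[
\Big|\int_\Omega q\dv w\Big|=|b(\bar w,q)+b(w-\bar w,q)|
\le C\big(pS_0(q)^{1/2}+\|\nabla q\|+J(q)^{1/2}\big)\|w\|_V .
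\]
Thus $\|q\|_*\le Cp^2\rho_+^pS(q)^{1/2}$.

(b) Regard $(0,2n_j)$ as periodic. By Theorem \ref{th:symbol}(b), the periodic
projection has norm at most $\rho_-^{-p}$ on a subspace of the primal space of
dimension at least $cpn_j$. The operator is real, so the subspace can be taken
real. Require its elements to vanish on the first and last cell, and to have zero
mean and zero midpoint value in every cell. These are at most $2(p+1)+2n_j$
conditions. For large $p$ and $n_j$ they leave a space $Y_j$ of dimension at least
$cpn_j/2$, on which the periodic projection coincides with $\Pi_j$.

Let $Y=Y_1\otimes\dots\otimes Y_d$. For $q\in Y$ the facet terms in \eqref{eq:ibp}
vanish, so
\[
|b(v,q)|=\Big|\sum_j\int_\Omega(\Pi_jq)\,\partial_jv_j\Big|
\le\sqrt d\,\rho_-^{-p}\|q\|\,\|v\|_V .
\]
Now use \eqref{eq:cellmean}. If $\operatorname{rank}E<\dim Y$, then $E$ vanishes
on a nonzero element of $Y$. The last assertion follows because
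$\operatorname{rank}J\le d\dim Q/(p+1)$.
\end{proof}

\subsection{Spectral study of the Schur complement on simplicial meshes}

No Toeplitz structure is available here, and we argue cell by cell. Put
\[
\tau=\max\{p_K^2/k_R:\ R\text{ overlaps }K\}.
\]
We say that $E$ is a \emph{jump penalty of order $r$} if it vanishes on
$Q\cap C^r(\overline\Omega)$. This allows $E=0$, $E=J$, and arbitrary weights on
the jumps of derivatives of order at most $r$.

\begin{theorem}\label{th:simp}
Consider the simplicial scheme of \S\ref{sec:discr} under \eqref{eq:step}. There
are $c,C,C_0>0$, depending only on $d$, the shape regularity and the bound on
$k_R/k_{R'}$, with the following properties.
\begin{itemize}
\item[(a)] If $E$ is a jump penalty of order $r$ and $\tau\ge C(r+1)$, then
$\beta\le e^{-c\tau}$.
\item[(b)] If the dual cells are convex and $k_R\ge C_0p_K$ for all overlapping
cells, then $\beta\ge e^{-C(1+\tau)}$, even for $E=0$.
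\end{itemize}
\end{theorem}

The dual cells are convex, for instance, when no simplex has an obtuse dihedral
angle.

\begin{proof}[Proof of (a)]
\emph{The pressure mode.}
Every simplex has an interior facet, and neighboring velocity degrees are
comparable. So there is a simplex $K$ with an interior facet $F$, whose dual cell
is $R$, such that $p=p_K$ and $k=k_R$ satisfy $p^2/k\ge c\tau$. Rescale so that
$K$ has diameter $1$. For a small constant $\varepsilon$, fixed below, put
\[
n=\lfloor p/(d+4)\rfloor,\qquad m=\lfloor\varepsilon n^2/k\rfloor,\qquad
l=\lfloor n/m\rfloor .
\]
Once $\varepsilon$ is fixed, the hypothesis gives $m\ge\max(r+1,c\tau)$. Since
$k\ge p$,
\begin{equation}\label{eq:param}
m\le\varepsilon n,\qquad l\ge\lfloor1/\varepsilon\rfloor,\qquad
k\le4\varepsilon ml^2 .
\end{equation}
Until $\varepsilon$ is fixed, the constants below do not depend on it.

Define $B\in\PP_{2l-1}$ by
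$B(\sin^2\vartheta)=\sin^4(l\vartheta)/(l^2\sin^2\vartheta)$. Then
\[
B(0)=0,\qquad 0\le B(t)\le\min\Big(1,\frac1{l^2t}\Big)\ \text{on }(0,1],\qquad
B\ge c\ \text{on }[\tfrac12l^{-2},l^{-2}].
\]
Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $K$, with
$\lambda_0=0$ on $F$. Let $\mathbf e$ be the vector from the barycenter $x_0$ of
$F$ to the opposite vertex, and let $\partial=\mathbf e\cdot\nabla$. On $K$ put
\[
\Lambda=d^d\lambda_1\cdots\lambda_d,\qquad A=B(\lambda_0)^{2m}\Lambda^n,\qquad
q=\partial^mA,
\]
and extend $A$ and $q$ by zero. The degree of $A$ is at most $4ml+dn\le p$, and
$A$ vanishes to order at least $2m$ on $\partial K$. Hence
$q\in Q\cap C^{m-1}(\overline\Omega)$, $E(q)=0$, and $q$ has zero cell means.

\emph{Its size.}
The integral of $\Lambda^{2n}$ over the section $\lambda_0=t$ is a constant
multiple of $(1-t)^{2nd+d-1}$, which decreases in $t$. The bounds on $B$ therefore
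give $\|A\|_{\{\lambda_0<l^{-2}\}}\ge c^m\|A\|$. The $m$-fold integration operator
on $L^2(0,l^{-2})$ has norm at most $l^{-2m}/m!$. Applying it on lines parallel to
$\mathbf e$ proves the first of the inequalities
\begin{equation}\label{eq:size}
\|q\|\ge c^m\,m!\,l^{2m}\|A\|,\qquad \|A\|\ge c^mn^{-C}.
\end{equation}
The second follows from Nikolskii's inequality, because $n/l^2\le2m$ implies
$A(x_0+l^{-2}\mathbf e)\ge c^m$.

Let $Z=\{y+t\mathbf e:y\in F,\ |y-x_0|<r_0,\ 0\le t<r_0\}$. By shape regularity we
can take $r_0\ge c$ such that the longer cylinder $|t|<4r_0$ lies in $R$.
On $K\setminus Z$ we have $\Lambda\le1-c$. By the Bernstein--Walsh inequality,
$|B|\le C$ within complex distance $l^{-2}$ of $[0,1]$. For small $\varepsilon$,
Cauchy's estimates on discs of radius $l^{-2}$ give
\begin{equation}\label{eq:tail}
|\partial^jA|\le j!\,l^{2j}C^me^{-cn}\quad\text{on the closure of }K\setminus Z .
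\end{equation}

\emph{Its pairing with a velocity.}
Let $\varphi\in\PP_k$. Inequality \eqref{eq:leg} on the longer cylinder gives
$\|\partial^j\varphi\|_Z\le(Ck)^j\|\varphi\|_R$. The trace of $\partial^j\varphi$
on the top $t=r_0$ then has norm at most $(Ck)^{j+1}\|\varphi\|_R$. Integrate by
parts $m$ times in $t$; there is no contribution from $t=0$. Using
\eqref{eq:param}--\eqref{eq:tail} and $m^m\le e^mm!$, we obtain
\begin{align*}
\Big|\int_Zq\varphi\Big|
&\le\Big((Ck)^m\|A\|+C^me^{-cn}\sum_{j<m}j!\,l^{2j}k^{m-j}\Big)\|\varphi\|_R\\
&\le\big((C\varepsilon)^m+C^mn^Ce^{-cn}\big)\|q\|\,\|\varphi\|_R .
\end{align*}
Likewise $|q|\le C^mn^Ce^{-cn}\|q\|$ on $K\setminus Z$, and in particular on the
dual facets. Since $m\le\varepsilon n$, we can fix $\varepsilon$ so that both
factors are at most $Ce^{-m}$. Taking $\varphi=\dv v|_R$ in \eqref{eq:ibp} gives
$|b(v,q)|\le Ce^{-m}\|q\|\,\|v\|_V$. With \eqref{eq:cellmean}, this proves (a).
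\end{proof}

\begin{proof}[Proof of (b)]
Fix $q\in Q$, and let $\bar q$ be its mean on each dual cell. Let $s_R$ be the
supremum of $b(v,q)/\|v\|_V$ over the $v\in V$ supported in $R$. A dual facet
belongs to at most two cells, so $\sum_Rs_R^2\le CS_0(q)$. The main step is
\begin{equation}\label{eq:local}
\|q-\bar q\|_R\le e^{C(1+\tau)}s_R .
\end{equation}

\emph{Step 1: parameters.}
Rescale so that $h_R=1$, and subtract a constant so that $\bar q=0$ on $R$. Write
$k=k_R$, and let $p$ be the largest pressure degree on $R$. For a large constant
$D$ put
\[
M=\lceil D(1+p^2/k)\rceil,\qquad \delta=M/k,\qquad\text{so that}\quad
p\sqrt\delta\le M/\sqrt D .
\]
We fix $D$ in Step 3 and then choose $C_0$ so that $\delta\le(2D+1)/C_0$ is small.
Until then, the constants do not depend on $D$.

Let $T$ be one of the subsimplices of $R$. Let $T'$ consist of its points at
distance more than $2\delta$ from $\partial T$, and let $c_T$ be the mean of $q$
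on $T'$. Choose $w\in H_0^1(T')^d$, extended by zero, with
\[
\dv w=q-c_T\ \text{ on }T',\qquad \|\nabla w\|\le C\|q-c_T\|_{T'} .
\]

\emph{Step 2: replacing $w$ by a polynomial.}
Put $\varepsilon=1/(12d+24)$. Let $\psi$ be the Fourier transform of an even
probability density of Gevrey class $2$ supported in $|\xi|\le\varepsilon$. Then
\[
\psi(0)=1,\qquad|\psi|\le1,\qquad|\psi(y)|\le e^{-c\sqrt{|y|}}\quad(|y|\ge1).
\]
Let $\zeta$ be a real even Schwartz function whose Fourier transform equals $1$
for $|\xi|\le2\varepsilon$ and vanishes for $|\xi|\ge3\varepsilon$. Let $\ell_i$
be the signed distances to the at most $2d$ facet hyperplanes of $R$, positive in
$R$. Define
\[
\mathcal K(y)=k^d\zeta(ky)\,\psi(y/\delta)^M,\qquad
\chi(t)=\psi(t/\delta,0,\dots,0)^M,
\]
\[
w_0=\mathcal K*w,\qquad w_1=w_0\prod_i\big(1-\chi(\ell_i)\big).
\]
We have $\|\mathcal K\|_{L^1}\le C$. The Fourier transform of $\mathcal K$ equals
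$1$ near the origin, so convolution with $\mathcal K$ reproduces polynomials.
The field $w_1$ vanishes on $\partial R$, and its Fourier transform is supported
in $|\xi|\le k/6$. We estimate three errors.

First, let $\tilde q$ be the polynomial that equals $q$ on $T$. Polynomial
reproduction gives
\[
\int_Rq\dv(w_0-w)=\int_{\R^d}\mathcal K(y)\int_{T'}
(q\mathbf 1_R-\tilde q)(x+y)\,\dv w(x)\,dx\,dy .
\]
The difference $(q\mathbf 1_R-\tilde q)(\cdot+y)$ vanishes on $T'$ if
$|y|<2\delta$. Otherwise Lemma \ref{lem:remez} bounds its norm by
$2e^{Cp\sqrt{|y|}}\|q\|_R$, while
$|\psi(y/\delta)|^M\le e^{-cM\sqrt{|y|/\delta}}$. Since
$p\sqrt\delta\le M/\sqrt D$, for large $D$ we obtain
\begin{equation}\label{eq:err1}
\Big|\int_Rq\dv(w_0-w)\Big|\le Ce^{-cM}\|q\|_R\|\nabla w\| .
\end{equation}

Second, convexity of $R$ gives $\ell_i(x)\ge2\delta$ for $x\in T'$. For every $y$,
one of $|y|$ and $|\ell_i(x+y)|$ is at least $\ell_i(x)/2$. Hence
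\[
|\psi(y/\delta)|^M\big(|\chi|+k^{-1}|\chi'|\big)(\ell_i(x+y))
\le Ce^{-cM\sqrt{\ell_i(x)/\delta}}\le\frac{Ce^{-c'M}}{k\,\ell_i(x)} .
\]
Minkowski's inequality and the Hardy inequality $\|w/\ell_i\|\le2\|\nabla w\|$ now
bound both $\|\chi(\ell_i)\nabla w_0\|$ and $\|\chi'(\ell_i)w_0\|$ by
$Ce^{-cM}\|\nabla w\|$. Therefore
\begin{equation}\label{eq:err2}
\|\nabla(w_1-w_0)\|\le Ce^{-cM}\|\nabla w\| .
\end{equation}

Third, let $v$ be the Taylor polynomial of degree $k$ of $w_1$ at a point of $R$,
restricted to $R$ and extended by zero. We have $\sup|w_1|\le Ck^{d/2}\|\nabla w\|$.
By Bernstein's inequality for band-limited functions, each directional derivative
costs a factor $k/6$. Since $(k/6)^k/k!\le(e/6)^k$,
\begin{equation}\label{eq:err3}
\|v-w_1\|_{C^1(\overline R)}\le Ce^{-ck}\|\nabla w\| .
\end{equation}
In particular $\|v\|_V\le C\|\nabla w\|$.

\emph{Step 3: proof of \eqref{eq:local}.}
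Combine \eqref{eq:err1}--\eqref{eq:err3} with \eqref{eq:ibp}, the trace inequality
and $p,M\le k$. Since $\int q\dv w=\|q-c_T\|_{T'}^2$, we find
\[
\|q-c_T\|_{T'}\le C\big(s_R+e^{-cM}\|q\|_R\big).
\]
By Lemma \ref{lem:remez}, passing from $T'$ to $T$ costs a factor
$e^{CM/\sqrt D}$. If $R$ consists of two subsimplices $T_1,T_2$ with common facet
$F$, test with $n_F\prod_i\ell_i$. This field vanishes on $\partial R$, has degree
at most $2d\le k$, and has flux at least $c$ through $F$. Thus
\[
|c_{T_1}-c_{T_2}|\le C\big(s_R+\|q-c_{T_1}\|_{T_1}+\|q-c_{T_2}\|_{T_2}\big).
\]
As $q$ has zero mean on $R$, in either case
\[
\|q\|_R\le Ce^{CM/\sqrt D}\big(s_R+e^{-cM}\|q\|_R\big).
\]
Since $M\ge D$, we can fix $D$ so large that the last term is absorbed on the
left. This proves \eqref{eq:local}.

\emph{Step 4: the cell means.}
Let now $w\in H_0^1(\Omega)^d$ be arbitrary. Let $\hat w\in H_0^1(\Omega)^d$ be
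its Bernardi--Raugel interpolant \cite{BR} on the mesh of subsimplices, that is, a
piecewise linear quasi-interpolant corrected by facet bubbles. It is piecewise of
degree at most $d$ and preserves the flux through every facet. By \eqref{eq:step}
it satisfies $\|\hat w\|_V\le C\|w\|_V$. Hence
\[
\Big|\int_\Omega q\dv(w-\hat w)\Big|\le C\|q-\bar q\|\,\|w\|_V .
\]
On a dual cell rescaled to diameter $1$, the Lipschitz constant of $\hat w$ is
$L_R\le C\|\nabla\hat w\|_R$. Extend $\hat w|_R$ to $\R^d$ with Lipschitz constant
and oscillation at most $CL_R$. Convolve with $k^d\zeta(k\,\cdot)$, where $k=k_R$,
and take the Taylor polynomial as in \eqref{eq:err3}. This defines $v\in V$ with
\[
|v-\hat w|\le CL_R/k_R,\qquad|\nabla v|\le CL_R\qquad\text{on }R .
\]
It follows that $\|v\|_V\le C\|w\|_V$. Integrating by parts on each $R$ with
$q-\bar q$ in place of $q$, and using the trace inequality with $p_K\le k_R$, gives
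\[
|b(v-\hat w,q)|\le C\|q-\bar q\|\,\|w\|_V .
\]
Since $b(\hat w,q)=-\int q\dv\hat w$, we conclude that
$\|q\|_*\le C\big(S_0(q)^{1/2}+\|q-\bar q\|\big)$. Summing the squares of
\eqref{eq:local} completes the proof.
\end{proof}

\begin{corollary}\label{cor:iff}
Consider uniformly shape-regular simplicial meshes with convex dual cells,
satisfying \eqref{eq:step}, with constant degrees $k\ge p\to\infty$ and jump
penalties of fixed order. Then $\liminf\beta>0$ if and only if $p^2/k$ is bounded.
\end{corollary}
\begin{proof}
If $p^2/k$ is bounded, then eventually $k\ge C_0p$, and Theorem \ref{th:simp}(b)
applies. Otherwise Theorem \ref{th:simp}(a) applies along a subsequence.
\end{proof}

\section{Consequences for solvers}\label{sec:solvers}

\paragraph{Conditioning.}
Take $\sigma=0$, precondition $S$ by the pressure mass matrix, and discard the
constant pressure. On a cube with the Cartesian scheme and $E=J$, the largest
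eigenvalue lies between $c$ and $Cp^2$, by \eqref{eq:bounded} and the trace
inequality. By Theorem \ref{th:cart}, as the degree and the number of cells grow,
the condition number is
\[
\rho^{2p+o(p)}=(4.7509\ldots)^{p+o(p)} .
\]
By contrast, take $E=0$ and a fixed domain in the setting of Theorem
\ref{th:simp}(b). The condition number is then bounded in terms of $\tau$,
independently of the mesh size and of the degrees.\paragraph{Divergence of the pressure.}
A different preconditioner cannot remove the difficulty, because it affects the
discrete solution itself. Let $q_p(f)$ be the discrete pressure of zero mean for
the load $v\mapsto\int f\cdot v$.

\begin{corollary}
Let $1<\rho_-<\rho$, and fix a Cartesian grid satisfying \eqref{eq:step} with
sufficiently many cells in each direction. Take $E=J$. For all $f$ outside a meager
subset of $C^\infty(\overline\Omega)^d$,
\[
\limsup_{p\to\infty}\rho_-^{-p}\|q_p(f)\|=\infty .
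\]
\end{corollary}
\begin{proof}
Here constants may depend on the grid. For large $p$ the scheme is uniquely
solvable, by Theorem \ref{th:cart}(a). If the assertion fails, the
Banach--Steinhaus theorem gives an integer $s$ with
$\|q_p(f)\|\le C\rho_-^p\|f\|_{C^s}$ for all $f$ and all large $p$.

Fix $\rho_1\in(\rho_-,\rho)$. Theorem \ref{th:cart}(b) provides $q$ of zero mean
with $\|q\|=1$, $J(q)=0$ and $S_0(q)\le C\rho_1^{-2p}$. Let $z\in V$ represent
$b(\cdot,q)$ in $L^2$. Then $\|z\|\le Cp^2\rho_1^{-p}$.

On each dual cell choose $\chi\in C_c^\infty(R)$ with $0\le\chi\le1$ and $\chi=1$
on $(1-\delta)R$. Define $f_j=\chi P$ on $R$, where $P$ belongs to the local
velocity space and $\int_R\chi Pv=\int_Rz_jv$ for all $v$ in that space. Taking
$v=P$ and using Lemma \ref{lem:remez} gives
$\|P\|_R\le e^{Cp\sqrt\delta}\|z_j\|_R$. By the Markov and Nikolskii inequalities,
\[
\|f\|_{C^s}\le C_\delta\,p^Ce^{Cp\sqrt\delta}\rho_1^{-p}.
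\]
The discrete solution for this $f$ has zero velocity and pressure $q$, of norm $1$.
For small $\delta$ and large $p$ this is a contradiction.
\end{proof}

\section{Conclusion and perspectives}

Staggering does not provide stability at high degree. On fine uniform Cartesian
grids, the equal-order scheme with a jump penalty loses asymptotically a factor
$\rho$ per degree, in every dimension. On simplicial meshes with convex dual cells
and $k\ge C_0p$, the exponent is of order $p^2/k$, also for variable degrees.
These statements are asymptotic. They do not conflict with the good behavior
reported in \cite{MSST}, where the longitudinal degree is $1$ and only the
unstaggered transversal degree increases.

Several questions remain. On simplicial meshes we have no lower bound for $\beta$
when $p\le k<C_0p$ or when the dual cells are not convex, and velocity spaces
defined through non-affine maps are not covered. On Cartesian grids we do not know
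the exact rate when $k/p$ tends to a limit greater than $1$. Finally, Theorem
\ref{th:cart}(b) shows that a penalty restoring uniform stability at equal order
must have rank proportional to the number of pressure unknowns. Designing one that
also keeps the full order of accuracy is a natural next step.

\begin{thebibliography}{99}
\bibitem{BGMS} G. Barbarino, C. Garoni, M. Mazza, S. Serra-Capizzano.
Rectangular GLT sequences. arXiv:2202.00312.
\bibitem{BCDG} C. Bernardi, M. Costabel, M. Dauge, V. Girault.
Continuity properties of the inf-sup constant for the divergence.
\emph{SIAM J. Math. Anal.} 48 (2016).
\bibitem{BR} C. Bernardi, G. Raugel.
Analysis of some finite elements for the Stokes problem.
\emph{Math. Comp.} 44 (1985).
\bibitem{CE} E. T. Chung, B. Engquist.
Optimal discontinuous Galerkin methods for wave propagation.
\emph{SIAM J. Numer. Anal.} 44 (2006).
\bibitem{CR} D. Coppersmith, T. J. Rivlin.
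The growth of polynomials bounded at equally spaced points.
\emph{SIAM J. Math. Anal.} 23 (1992).
\bibitem{DFF} M. Dumbser, F. Fambri, I. Furci, M. Mazza, M. Tavelli,
S. Serra-Capizzano. Staggered discontinuous Galerkin methods for the
incompressible Navier--Stokes equations: spectral analysis and computational
results. arXiv:1612.04529.
\bibitem{FD} F. Fambri, M. Dumbser.
Spectral semi-implicit and space-time discontinuous Galerkin methods for the
incompressible Navier--Stokes equations on staggered Cartesian grids.
\emph{Appl. Numer. Math.} 110 (2016).
\bibitem{GR81} A. A. Gonchar, E. A. Rakhmanov.
On the convergence of simultaneous Pad\'e approximants for systems of functions of
Markov type. \emph{Trudy Mat. Inst. Steklov.} 157 (1981).
\bibitem{GR89} A. A. Gonchar, E. A. Rakhmanov.
Equilibrium distributions and degree of rational approximation of analytic
functions. \emph{Math. USSR-Sb.} 62 (1989).
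\bibitem{Ho} L. H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.
\bibitem{MSST} M. Mazza, M. Semplice, S. Serra-Capizzano, E. Travaglia.
A matrix-theoretic spectral analysis of incompressible Navier--Stokes staggered DG
approximation and related solvers. arXiv:2103.11913.
\bibitem{PTK} R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars.
Impossibility of fast stable approximation of analytic functions from equispaced
samples. \emph{SIAM Rev.} 53 (2011).
\bibitem{ST} E. B. Saff, V. Totik.
\emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{SKKM} E. Sande, T. Koch, M. Kuchta, K.-A. Mardal.
On a robust inf-sup condition for the Stokes problem in slender domains, with
application to preconditioning. arXiv:2510.24590.
\bibitem{SST} D. Sch\"otzau, C. Schwab, A. Toselli.
Mixed $hp$-DGFEM for incompressible flows.
\emph{SIAM J. Numer. Anal.} 40 (2003).
\bibitem{SS} R. Stenberg, M. Suri.
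Mixed $hp$ finite element methods for problems in elasticity and Stokes flow.
\emph{Numer. Math.} 72 (1996).
\bibitem{TD14} M. Tavelli, M. Dumbser.
A staggered semi-implicit discontinuous Galerkin method for the two dimensional
incompressible Navier--Stokes equations. \emph{Appl. Math. Comput.} 248 (2014).
\bibitem{TD16} M. Tavelli, M. Dumbser.
A staggered space-time discontinuous Galerkin method for the three-dimensional
incompressible Navier--Stokes equations on unstructured tetrahedral meshes.
\emph{J. Comput. Phys.} 319 (2016).
\bibitem{Ve} R. Verf\"urth.
Error estimates for a mixed finite element approximation of the Stokes equations.
\emph{RAIRO Anal. Num\'er.} 18 (1984).
\bibitem{XXG} Q. Xin, Y. Xie, S. Gong.
A geometry-robust Ne\v{c}as-type inequality for Stokes preconditioning.
arXiv:2611.11442.
\end{thebibliography}

\end{document}
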